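\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\muP}{\texorpdfstring{$\mu$P}{muP}}
\DeclareMathOperator{\rms}{rms}
\tcbset{colback=white,colframe=black,boxrule=1pt,arc=0pt}

\title{An Elementary Proof of the\\ Spectral Condition for Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
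Maximal update parametrization (\muP{}) prescribes how initialization and
learning rates should change with the width $n$ of a neural network. Yang, Simon
and Bernstein characterized it as the one parametrization that keeps the spectral
norms of weights and updates at order $\sqrt{\texttt{fan-out}/\texttt{fan-in}}$.
Their proof rests on the Master Theorem for tensor programs and on a
Hilbert--Schmidt limit of the updates. We give a short proof, for the same
architectures and optimizers, that invokes neither. A Gram--Schmidt argument puts
every vector computed in training within distance $n^{o(1)}$ of a vector with iid
entries. An update then has large spectral norm because it contains a large block
of entries of one sign. We also make precise the theorem's two exceptions,
vanishing updates and special learning rates, and show by example that this
precision is needed.
\end{abstract}

\section{Introduction}

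Hyperparameters that suit a narrow neural network seldom suit a wide one. If they
are rescaled carelessly, the hidden features either blow up or stop moving as the
width grows. \emph{Maximal update parametrization} (\muP{}) avoids both failures
\citep{tp4}, and it has been defined for a very general class of architectures
and optimizers \citep{tp4b}.

\citet{ysb} found that \muP{} can be summarized by one requirement on spectral
norms. Their explanation of this requirement uses only linear algebra. Their
proof, by contrast, passes to operators on an infinite-dimensional space and
depends on the Master Theorem of \citet{tp4b}, whose own proof fills a chapter.
This paper proves the result directly, at finite width. From random matrix theory
we need only the usual bound on the norm of a Gaussian matrix.

\subsection{Road map for the paper}

The requirement in question is the following.

\begin{tcolorbox}
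\begin{condition}[Spectral scaling; \citealp{ysb}]\label{cond}
For each weight matrix $W\in\R^{m\times k}$, its value $W_t$ at step $t$ and its
update $\Delta W_t=W_{t+1}-W_t$ obey
\[
\norm{W_t}_*=\Theta\bigl(\sqrt{m/k}\bigr)
\qquad\text{and}\qquad
\norm{\Delta W_t}_*=\Theta\bigl(\sqrt{m/k}\bigr).
\]
\end{condition}
\end{tcolorbox}

The main theorem of \citet[Appendix B]{ysb} has two halves. First, \muP{} meets
Condition~\ref{cond} at each fixed time, for almost every learning rate. Second,
no other stable parametrization does so, where for optimizers other than SGD the
competitors must also be faithful.

Two points in the first half need care. The original argument sets aside updates
that are zero, and this has to mean zero \emph{in the large-width limit}. Also,
``almost every'' has to refer to the \emph{sequence} of learning rates, one for
each step. We state and prove the theorem in this form in
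Section~\ref{sec:proof}, and compare the two proofs in Section~\ref{sec:compare}.
Section~\ref{sec:examples} shows that the theorem is false under the more literal
reading of either point.

\subsection{Summary of contributions}
\begin{itemize}
\item We replace the operator limit by a test on two indicator vectors
(Lemma~\ref{lem:block}).
\item We prove all the convergence that is needed in two short lemmas
(Lemmas~\ref{lem:N} and~\ref{lem:M}). They invert no matrix and make no rank
assumption.
\item We deduce both halves of the theorem for every representable architecture
and entrywise optimizer, and identify exactly which updates are exceptional.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Scaling notation.}
Only the width $n$ varies. An event holds \emph{with overwhelming probability}
(w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. By
Borel--Cantelli, it then holds almost surely for all large $n$. For random
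quantities, $O$, $\Omega$ and $\Theta$ denote bounds that hold w.o.p.\ with
deterministic constants. We write $Y\to a$ if $|Y-a|\le\varepsilon$ w.o.p.\ for
every $\varepsilon>0$, and
\[
Y\prec g\quad\text{if}\quad |Y|\le n^\varepsilon g
\ \text{ w.o.p.\ for every }\varepsilon>0.
\]
By Markov's inequality, $Y\prec1$ whenever $\E Y^{2p}=O(n)$ for every integer
$p\ge1$.

\paragraph{Vector and matrix norms.}
For $x,y\in\R^n$ we use the normalized inner product $\ip xy=x^\top y/n$. For an
$m\times k$ matrix $M$ we put $\rms(M)=\norm M_F/\sqrt{mk}$. The spectral and
Frobenius norms satisfy
\begin{equation}\label{eq:norms}
\norm M_F/\sqrt{\min(m,k)}\le\norm M_*\le\norm M_F.
\end{equation}
The letter $A$ always denotes an $n\times n$ matrix with iid $N(0,1/n)$ entries.
It satisfies $\Pr(\norm A_*>3)\le2e^{-n/2}$ \citep[Corollary 5.35]{vershynin},
and $\norm A_F^2/n\to1$ by chi-squared concentration.

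\paragraph{Programs.}
A function $\psi$ is \emph{pseudo-Lipschitz} if
$|\psi(a)-\psi(a')|\le C|a-a'|(1+|a|+|a'|)^C$ for some $C$. Such functions have
polynomial growth and are closed under sums, products and composition. A
\emph{program} starts from finitely many matrices $A$ and standard Gaussian
vectors in $\R^n$, all independent. It then runs a fixed finite list of lines,
each of which creates a vector $y\in\R^n$ in one of two ways:
\begin{align}
y&=Ax\quad\text{or}\quad y=A^\top x,\tag{M}\\
y_i&=n^{-r}\sum_{j_1,\dots,j_r=1}^n\psi(\bx_i,\bx_{j_1},\dots,\bx_{j_r}).\tag{N}
\end{align}
Here $x$ is an earlier vector, the \emph{row} $\bx_i$ collects the $i$th entries
of some earlier vectors, $r\ge0$, and $\psi$ is pseudo-Lipschitz. We store
scalars as constant vectors. Thus (N) covers entrywise nonlinearities, averages
and nonlinear outer products of every order, and we obtain the language of
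\citet{tp4b}.

\paragraph{Architectures.}
A network has finitely many weights $W\in\R^{m\times k}$, where each of $m$ and
$k$ is either $n$ or a constant. Call $W$ \emph{wide} if $m=k=n$, and \emph{thin}
otherwise. The architecture is \emph{representable} if its forward pass is a list
of lines (M) and (N) with scalar outputs. In this list the wide weights take the
place of the matrices $A$. The starting data are the network input and, for each
thin weight, the length-$n$ columns or rows of $kW$ (its entries, if neither side
is $n$). For example, a readout $W\in\R^{1\times n}$ computes the scalar
$Wx=\ip{nW^\top}{x}$. Weights may be used any number of times.

\paragraph{Parametrizations.}
Let $\cL_t$ be the loss at step $t$, a function of the outputs on a fixed finite
batch, and let $\nabla_t$ be its gradient with respect to $W$. A
\emph{parametrization} assigns exponents $(b,c,d)$ to each weight, and trains with
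learning rates $\eta_t>0$ by
\begin{equation}\label{eq:train}
W_0=n^{-b}\,\frac{\sqrt{\min(m,k)}}{k}\,G,\qquad
\Delta W_t=-n^{-c}\,\frac{\eta_t}{k}\,K_t,\qquad
K_t=Q_t\bigl(n^dm\nabla_0,\dots,n^dm\nabla_t\bigr).
\end{equation}
The matrices $G$ have independent $N(0,1)$ entries. If neither side of $W$ is $n$,
we draw $G$ once for all widths and condition on its value, which is almost
surely nonzero. The update function $Q_t$ acts entrywise and may depend on the
weight. Constant prefactors can be absorbed into the functions $\psi$ and $Q_t$.
\textbf{The choice $b=c=d=0$ is \muP{}.}

These are the abcd-parametrizations of \citet{tp4b}, with the redundant
multiplier absorbed into $W$ and the exponents measured from their \muP{}
values.\footnote{A multiplier $n^{-a}$ on an output summed over coordinates is
likewise absorbed into the readout weight. If there is no such weight, the
readout is the frozen matrix $n^{-a}\mathbf 1^\top$. Its norm has the order
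required by Condition~\ref{cond} exactly when $a=1$, which is our convention.}
For SGD, $Q_t$ returns its last argument. Then only $b$ and $c-d$ matter, and
these two exponents define an abc-parametrization. A parametrization is
\emph{stable} if all (pre)activations and outputs have $\rms$ size $O(1)$ at each
step. It is \emph{faithful} if the optimizer receives inputs of size $\Theta(1)$.
We require this only at the first step: $\rms(n^dm\nabla_0)=\Theta(1)$ for every
weight.

\begin{assumption}\label{assm}
The architecture is representable. The functions $\psi$ in its forward pass and
the losses $\cL_t$ have pseudo-Lipschitz gradients, and each $Q_t$ is
pseudo-Lipschitz.
\end{assumption}

This is the hypothesis of \citet{ysb}, written out for the backward pass as well
as the forward pass, since their proof applies the Master Theorem to both. It
allows Adam, $\tanh$ and GELU. Neither proof covers the discontinuous derivative
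of an exact ReLU.

\section{The spectral scaling condition characterizes \muP{}}\label{sec:proof}

\begin{tcolorbox}
\begin{theorem}\label{thm}
Suppose Assumption~\ref{assm} holds, and fix any number of steps $T\ge1$.
\begin{enumerate}
\item[(i)] \muP{} is stable. In \muP{}, for each weight and each $t<T$, there is a
deterministic limit $\rms(K_t)\to\kappa_t<\infty$. Call the update \emph{null} if
$\kappa_t=0$. Then $\norm{\Delta W_t}_*=\Theta(\sqrt{m/k})$ if and only if the
update is not null.
\item[(ii)] In \muP{}, $\norm{W_t}_*=\Theta(\sqrt{m/k})$ for all $t\le T$. This
holds for every $(\eta_0,\dots,\eta_{T-1})$ if $W$ is wide, and for
Lebesgue-almost every $(\eta_0,\dots,\eta_{T-1})$ if $W$ is thin.
\item[(iii)] At most one faithful parametrization satisfies Condition~\ref{cond}
at $t=0$. For SGD, at most one abc-parametrization does so, faithful or not.
\muP{} is faithful if, for each weight, $Q_0(0)=0$ and the first update is not
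null.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

So, in the absence of null updates and for almost all learning rates, \muP{}
satisfies Condition~\ref{cond} throughout training, and (iii) shows that it is
alone in doing so. The competing parametrizations need not even be stable.

\subsection{Warmup: one step of SGD on a single example}

Consider a hidden layer $y=Wx$ of a multilayer perceptron, and put
$\delta y=n\,\partial\cL_0/\partial y$. In \muP{} the first SGD update is
$\Delta W_0=-\eta_0\,\delta y\,x^\top/n$. It has rank one, so
\[
\norm{\Delta W_0}_*=\eta_0\rms(\delta y)\rms(x).
\]
The update has the right size when both factors have finite nonzero limits. It is
null when the forward or the backward signal dies out.

The general case raises two difficulties. We must show that such limits exist,
although the vectors depend on the matrices that multiply them. We must also do
without low rank, which a nonlinear $Q_t$ destroys. The next two subsections
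address these in turn.

\subsection{Extensions: nonlinearities, reused matrices, and many steps}

We carry a single property through the computation.

\begin{definition}[Regular vector]
Let $Z$ be an $n\times q$ matrix with iid $N(0,1)$ entries and rows $Z_i$, with
$q$ fixed. A random vector $x\in\R^n$ is \emph{regular} relative to $Z$ if
\[
\norm{x-\bar x}_2\prec1,\qquad\text{where }\bar x_i=F(Z_i)
\]
for a Borel function $F$ that does not depend on $n$ and for which $F(Z_1)$ has
finite moments of all orders. We call $\bar x$ the \emph{model} of $x$.
\end{definition}

The error norm is not divided by $\sqrt n$, so it also controls every individual
entry. Regularity survives adding a vector of norm $\prec1$ to $x$, or adding
independent Gaussian columns to $Z$. For several vectors that are regular
relative to the same $Z$, the model rows $\bar\bx_i$ are iid. We write
$X_1,X_2,\dots$ for independent copies of $\bar\bx_1$.

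\subsubsection{Nonlinearities}

\begin{lemma}\label{lem:N}
A line \textup{(N)} with regular inputs has a regular output. Moreover, for
regular inputs and pseudo-Lipschitz $\psi$,
\begin{equation}\label{eq:avg}
n^{-r}\sum_{j_1,\dots,j_r}\psi(\bx_{j_1},\dots,\bx_{j_r})
-\E\psi(X_1,\dots,X_r)\prec n^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ be the output of the line, and $\tilde y$ its output when the inputs are
replaced by their models. Put $e_i=|\bx_i-\bar\bx_i|$. We have $\norm e_2\prec1$,
and the moment assumption gives $\max_i|\bar\bx_i|\prec1$. So $\psi$ has Lipschitz
constant $\Lambda\prec1$ on a ball containing all the arguments used for $y$ and
$\tilde y$. Hence
\[
|y_i-\tilde y_i|\le\Lambda\Bigl(e_i+\frac rn\sum_je_j\Bigr),
\qquad\text{so}\qquad
\norm{y-\tilde y}_2\le\Lambda(1+r)\norm e_2\prec1.
\]

The function $\Psi(a)=\E\psi(a,X_1,\dots,X_r)$ has polynomial growth. We show that
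$\bar y_i=\Psi(\bar\bx_i)$ is a model for $y$. If $r=0$ then $\tilde y=\bar y$, so
let $r\ge1$. Fix $i$ and write
\[
\tilde y_i-\bar y_i=n^{-r}\sum_{J=(j_1,\dots,j_r)}H_J,\qquad
H_J=\psi(\bar\bx_i,\bar\bx_{j_1},\dots,\bar\bx_{j_r})-\Psi(\bar\bx_i).
\]
Expand the $2p$th moment of the sum into terms $\E[H_{J_1}\cdots H_{J_{2p}}]$,
which are uniformly bounded by H\"older's inequality. Call one of the $2pr$ index
positions \emph{tied} if its value equals $i$ or appears at another position. If
some $J_s$ has no tied position, integrating over its rows first shows that the
term is zero. In every other term at least $2p$ positions are tied, so the indices
take at most $2pr-p$ distinct values besides $i$. There are $O(n^{2pr-p})$ such
terms. Therefore $\E(\tilde y_i-\bar y_i)^{2p}=O(n^{-p})$, and
\[
\E\norm{\tilde y-\bar y}_2^{2p}\le n^{p-1}\sum_i\E(\tilde y_i-\bar y_i)^{2p}=O(1).
\]
Thus $\norm{y-\bar y}_2\prec1$. When $\psi$ ignores its first argument,
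$y-\bar y$ is a constant vector, and dividing its norm by $\sqrt n$
gives~\eqref{eq:avg}.
\end{proof}

\subsubsection{Reused matrices}

\begin{lemma}\label{lem:M}
On a suitably enlarged probability space, all vectors of a program are regular
relative to a common $Z$.
\end{lemma}

\begin{proof}
Let $n$ exceed the number of lines. We reveal each matrix one direction at a
time. We maintain $Z$, a $\sigma$-field $\cF$ for which $Z$ is measurable, and for
each matrix $A$ two lists $(u_j)$ and $(v_j)$, each orthonormal for
$\ip\cdot\cdot$. Let $P$ and $\Pi$ be the projections onto the orthogonal
complements of the $u_j$ and of the $v_j$, respectively. The induction hypothesis
is:
\begin{enumerate}
\item[(a)] The program vectors created so far are regular. The vectors $u_j$,
$Au_j$, $v_j$ and $A^\top v_j$ are regular and $\cF$-measurable.
\item[(b)] Given $\cF$, the unrevealed parts $\Pi AP$ have the same joint law as
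if all the matrices $A$ were replaced by fresh independent copies.
\end{enumerate}
At the start the lists are empty, the columns of $Z$ are the initial Gaussian
vectors, and $\cF$ is generated by $Z$. Lemma~\ref{lem:N} handles a line (N). By
the symmetry between $A$ and $A^\top$, it remains to treat $Ax$ for a regular $x$.

\emph{Remove the known directions.}
The vector $w=P\bar x=\bar x-\sum_j\ip{u_j}{\bar x}u_j$ is $\cF$-measurable, and it
is regular by Lemma~\ref{lem:N}. We have
\[
Ax=A(x-\bar x)+\sum_j\ip{u_j}{\bar x}Au_j+Aw.
\]
The first term has norm $\prec1$, since $\norm A_*\le3$ w.o.p. The sum is regular
by Lemma~\ref{lem:N}. So it suffices to show that $Aw$ is regular.

Let $\sigma=(\E\bar w_1^2)^{1/2}$, which does not depend on $n$. If $\sigma=0$,
then $\bar w=0$ almost surely, so $\norm{Aw}_2\prec1$ and we are done without
revealing anything. Suppose $\sigma>0$. Write $w=\rms(w)\,u$ with $\ip uu=1$ and
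$Pu=u$, choosing $u$ in any $\cF$-measurable way if $w=0$. By~\eqref{eq:avg},
\[
\norm{w-\sigma u}_2=\sqrt n\,\bigl|\rms(w)-\sigma\bigr|
\le\sqrt n\,\bigl|\rms(w)^2-\sigma^2\bigr|/\sigma\prec1.
\]
Hence $u$ is regular, and it suffices to show that $Au$ is regular.

\emph{Reveal one new direction.}
Put $P'=P-uu^\top/n$. Both $\Pi Au$ and $\Pi AP'$ are determined by $\Pi AP$ and
$\cF$. Since $P'u=0$, hypothesis (b) shows that they are independent given $\cF$,
and that $\Pi Au\sim N(0,\Pi)$. Take a fresh $g\sim N(0,I_n)$ and set
\[
z=\Pi Au+(I-\Pi)g.
\]
Given $\cF$, the vector $z$ is standard Gaussian and is independent of the family
formed by $\Pi AP'$ and the unrevealed parts of the other matrices. Append $z$ to
$Z$, adjoin it to $\cF$, and append $u$ to the list $(u_j)$. Then (b) still holds.
Finally,
\[
Au=\Pi z+(I-\Pi)Au=z+\sum_j\bigl(\ip{A^\top v_j}{u}-\ip{v_j}{z}\bigr)v_j.
\]
The right side is a polynomial line (N) whose inputs are regular and
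$\cF$-measurable. So $Au$ has both properties, and (a) is restored.
\end{proof}

\subsubsection{Many gradient steps}

The next lemma is the chain rule. The observation is due to \citet{tp4b}.

\begin{lemma}\label{lem:train}
In \muP{}, one program computes the first $T$ steps of training, together with the
forward passes on any finite set of inputs. For a thin weight it contains $kW_t$,
$m\nabla_t$ and $K_t$. For a wide weight, each of $n\nabla_t$ and $K_t$ has entries
of the form $\psi(\bx_i,\bx_j)$, with $\psi$ pseudo-Lipschitz and rows $\bx_i$
taken from the program.
\end{lemma}

\begin{proof}
We use induction on $t$. Initially each wide weight is a matrix $A$, and each thin
$kW_0$ consists of constants or of fixed multiples of standard Gaussian vectors.
If $(K_s)_{ij}=\psi_s(\bx_i,\bx_j)$ for $s<t$, then a wide weight acts by
\[
(W_tx)_i=(Ax)_i-\frac1n\sum_j\sum_{s<t}\eta_s\psi_s(\bx_i,\bx_j)\,x_j.
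\]
This is a line (M) followed by a line (N), and $W_t^\top x$ is similar. So the
forward pass at step $t$ consists of program lines.

For the backward pass put $\delta x=n\,\partial\cL_t/\partial x$, treating all $n$
coordinates of every vector as variables. Read each output $f$ as the mean of the
vector that stores it. Backpropagation then starts from constant vectors with
entries $\partial\cL_t/\partial f$, which are pseudo-Lipschitz functions of the
outputs. A line $y=W_tx$ adds $W_t^\top\delta y$ to $\delta x$ and adds
$\delta y\,x^\top$ to $n\nabla_t$. The transposed line is symmetric. For each input
$x$ of a line (N), that line adds to $(\delta x)_i$ the quantity
\[
\sum_{s=0}^r n^{-r}\sum_{j_0,\dots,j_r\,:\,j_s=i}
(\delta y)_{j_0}\,\partial_{s,x}\psi(\bx_{j_0},\dots,\bx_{j_r}),
\]
where $\partial_{s,x}$ differentiates in the $x$-coordinate of argument $s$. This
is again a line (N).

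So every $\delta x$ is a program vector, and $n\nabla_t$ has the stated form for a
wide weight. For a thin weight, $m\nabla_t$ consists of fixed multiples of vectors
$\delta x$, or of their means if neither side is $n$. Applying $Q_t$ preserves
these forms, and $kW_{t+1}=kW_t-\eta_tK_t$.
\end{proof}

\subsection{Adam and other entrywise optimizers}

Continuity of the entries now does the job that low rank did in the warmup.

\begin{lemma}\label{lem:block}
Let $K_{ij}=\psi(\bx_i,\bx_j)$, where $\psi$ is pseudo-Lipschitz and the rows come
from regular vectors. Then $\rms(K)\to\kappa=(\E\psi(X_1,X_2)^2)^{1/2}$. If
$\kappa>0$, then $\norm K_*=\Theta(n)$.
\end{lemma}

\begin{proof}
Applying~\eqref{eq:avg} to $\psi^2$ gives the limit, and hence
$\norm K_*\le\norm K_F=O(n)$. If $\kappa>0$, there are points $a,a'$ in the support
of $X_1$ with $\psi(a,a')\ne0$, say $\psi(a,a')>0$. Choose $\gamma,\varepsilon>0$
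such that $\psi\ge\gamma$ on the product of the $\varepsilon$-balls about $a$ and
$a'$. Let $S$ and $S'$ be the sets of indices $i$ whose rows $\bx_i$ lie in these
two balls. By~\eqref{eq:avg},
\[
\frac{|S|}n\ge\frac1n\sum_i\Bigl(1-\frac{|\bx_i-a|}\varepsilon\Bigr)_+
\to\E\Bigl(1-\frac{|X_1-a|}\varepsilon\Bigr)_+>0,
\]
and likewise for $S'$. Every entry of $K$ in the block $S\times S'$ is at least
$\gamma$, so
\[
\norm K_*\ge\frac{\mathbf 1_S^\top K\mathbf 1_{S'}}{\sqrt{|S||S'|}}
\ge\gamma\sqrt{|S||S'|}=\Omega(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(i)]
By Lemmas~\ref{lem:M} and~\ref{lem:train}, all vectors computed in training are
regular. By~\eqref{eq:avg}, their $\rms$ sizes converge, and so does $\rms(K_t)$.
In particular \muP{} is stable. Moreover,
\[
\norm{\Delta W_t}_F=\eta_t\sqrt{m/k}\,\rms(K_t),
\]
so a null update has $\norm{\Delta W_t}_*/\sqrt{m/k}\to0$. If $\kappa_t>0$, the
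claim follows from~\eqref{eq:norms} for a thin weight, where $\min(m,k)$ is
constant, and from Lemma~\ref{lem:block} for a wide weight.
\end{proof}

\subsection{Updates do not cancel the weights}

\begin{proof}[Proof of Theorem~\ref{thm}(ii)]
For a wide weight, $W_0=A$, and $\norm{W_t-A}_F=O(1)$ by the last display.
So~\eqref{eq:norms} gives
\[
\frac{\norm A_F-O(1)}{\sqrt n}\le\norm{W_t}_*\le\norm A_*+O(1),
\]
and both ends are $\Theta(1)$.

For a thin weight, $\norm{W_t}_*$ is within a constant factor of
$\norm{W_t}_F=\sqrt{m/k}\,\rms(kW_t)$. By~\eqref{eq:avg} there is a deterministic
limit $\rms(kW_t)\to\rho_t$, and $\rho_0>0$. We must show that $\rho_t>0$. Squaring
and averaging the entries of $kW_{t+1}=kW_t-\eta_tK_t$ gives
\[
\rho_{t+1}^2=\rho_t^2-2\beta_t\eta_t+\kappa_t^2\eta_t^2,
\]
where $\beta_t$ is the limiting mean of the entrywise product of $kW_t$ and $K_t$.
The three coefficients depend only on $\eta_0,\dots,\eta_{t-1}$. So if $\rho_t>0$,
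at most two values of $\eta_t$ give $\rho_{t+1}=0$. The sets $\{\rho_t>0\}$ are
Borel, because $\min(\rho_t,1)=\lim_n\E\min(\rms(kW_t),1)$ is a pointwise limit of
continuous functions of the rates. By Fubini's theorem, each set
$\{\rho_t>0=\rho_{t+1}\}$ has measure zero. Take the union over $t$ and over the
thin weights.
\end{proof}

\subsection{Uniqueness of the parametrization}

\begin{proof}[Proof of Theorem~\ref{thm}(iii)]
Suppose that $(b,c,d)$ and $(b',c',d')$ both satisfy Condition~\ref{cond} at $t=0$,
and run them from the same matrices $G$. Since $W_0'=n^{b-b'}W_0$ and the two norms
have the same order, $b=b'$ for every weight. The initial networks therefore
coincide, and so do their gradients $\nabla_0$.

If both parametrizations are faithful, then $n^d\rms(m\nabla_0)$ and
$n^{d'}\rms(m\nabla_0)$ are both $\Theta(1)$, so $d=d'$. Now
$\Delta W_0'=n^{c-c'}\Delta W_0$, and Condition~\ref{cond} forces $c=c'$. For SGD we
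have $\Delta W_0'=n^{(c-d)-(c'-d')}\Delta W_0$ without any faithfulness, so
$c-d=c'-d'$.

Finally, in \muP{}, Lemma~\ref{lem:train} and~\eqref{eq:avg} give a random variable
$Y$ with $\rms(m\nabla_0)^2\to\E Y^2<\infty$ and $\kappa_0^2=\E Q_0(Y)^2$. If
$Q_0(0)=0$ and $\kappa_0>0$, then $\E Y^2>0$. So \muP{} is faithful.
\end{proof}

\section{Comparison with the original proof}\label{sec:compare}

\paragraph{The operator limit.}
\citet{ysb} show that a normalized update converges to a Hilbert--Schmidt operator
on a space of limiting random variables. They take an almost maximizing vector for
that operator, realize it by extending the program, and return to finite width
through the Master Theorem. Lemma~\ref{lem:block} replaces all three steps by the
test vectors $\mathbf 1_S$ and $\mathbf 1_{S'}$. This saving remains even for a
reader who prefers to take the Master Theorem as given.

\paragraph{The Master Theorem.}
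Its proof \citep[Chapter 4]{tp4b} builds on earlier arguments in which Gaussian
conditioning produces pseudo-inverses of Gram matrices. These matrices may have
singular limits, which calls for a separate analysis \citep[Appendix L]{tp3}.
Lemmas~\ref{lem:N} and~\ref{lem:M} prove the part of the Master Theorem that is
needed here, and they are short for three reasons. We need the limits to exist but
never need a formula for them. We condition only along orthonormal directions, so
every Gram matrix is the identity. And a direction that vanishes in the limit is
never conditioned on, since the bound $\norm A_*\le3$ disposes of it.

\paragraph{What is retained.}
Our bound for wide weights is the one in \citet{ysb}. They also give the ideas
that cancellation requires a special learning rate and that uniqueness comes from
rescaling. The proofs of (ii) and (iii) supply the details.

\section{Demonstration: both exceptions are needed}\label{sec:examples}

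Take the linear network with $W_1=u\in\R^{n\times1}$ and
$W_2=v^\top/n\in\R^{1\times n}$. On the input $1$ its output is $f=\ip uv$. In
\muP{} the vectors $u_0,v_0$ are independent standard Gaussians, and SGD with a
loss $\cL$ reads
\[
u_{t+1}=u_t-\eta_t\cL'(f_t)\,v_t,\qquad v_{t+1}=v_t-\eta_t\cL'(f_t)\,u_t.
\]

\paragraph{A nonzero update can be null.}
Let $\cL(f)=f^2/2$. Then $\cL'(f_0)=\ip{u_0}{v_0}$ is almost surely nonzero but
tends to $0$. The first update is therefore nonzero at every width, yet it violates
Condition~\ref{cond} for every learning rate. Excluding only the updates that are
exactly zero is not enough.

\paragraph{A constant learning rate can fail on an interval.}
Let $\eta_t=\eta$ for all $t$. Choose one loss, with smooth compactly supported
derivative, such that
\[
\cL'(0)=1,\qquad\cL'(-2s)=1/s,\qquad\cL'\bigl(-2(1+s)^2\bigr)=-1/s
\qquad\text{for all }s\in[1,2].
\]
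This is possible because it prescribes smooth functions on the disjoint sets
$\{0\}$, $[-4,-2]$ and $[-18,-8]$. Assumption~\ref{assm} holds. We have
$u_t\pm v_t=\lambda_t^\pm(u_0\pm v_0)$, where
\[
\lambda_{t+1}^\pm=\bigl(1\mp\eta\cL'(f_t)\bigr)\lambda_t^\pm,\qquad
4f_t=\rms(u_t+v_t)^2-\rms(u_t-v_t)^2.
\]
Since $\rms(u_0\pm v_0)^2\to2$, the large-width limits for any $\eta\in[1,2]$ are as
follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$t$ & $\lambda_t^+$ & $\lambda_t^-$ & $f_t$ & $\eta\cL'(f_t)$\\
\midrule
$0$ & $1$ & $1$ & $0$ & $\eta$\\
$1$ & $1-\eta$ & $1+\eta$ & $-2\eta$ & $1$\\
$2$ & $0$ & $2(1+\eta)$ & $-2(1+\eta)^2$ & $-1$\\
$3$ & $0$ & $0$ & & \\
\bottomrule
\end{tabular}
\end{center}
None of the three updates is null, because $\cL'(f_t)$ and $\lambda_t^-$ have
nonzero limits for $t\le2$ and the two vectors $u_0\pm v_0$ are independent. Yet
$\rms(u_3)\to0$ and $\rms(v_3)\to0$. So both weights violate Condition~\ref{cond}
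for every $\eta\in[1,2]$, and ``almost every'' in Theorem~\ref{thm}(ii) cannot refer
to a single constant rate. Only thin weights are affected: the rest of the theorem
holds for all rates, constant or not.

\section{Related work}

Condition~\ref{cond} and the characterization of \muP{} are due to \citet{ysb}, who
build on \citet{tp4} and \citet{tp4b}. We know of no other proof of the
characterization in this generality.

\paragraph{Gaussian conditioning.}
Conditioning a Gaussian matrix on its earlier products goes back to
\citet{bolthausen} and \citet{bm}. Revealing it along orthonormal directions is the
basis of the Householder Dice algorithm of \citet{lu}, and Gram--Schmidt couplings
of this kind are used in the analysis of message passing \citep{liwei,cakmak}.
Comparing program vectors with iid vectors up to a small error is also the strategy
of \citet{tp4b}. Lemmas~\ref{lem:N} and~\ref{lem:M} combine these ideas. What we
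claim for them is the brevity of the argument; the convergence itself is known.

\paragraph{Finite-width couplings.}
\citet{amt} couple forward programs with Lipschitz nonlinearities to their limits,
line by line. \citet{mosig} extends this to backward passes and to training in the
neural tangent parametrization, assuming nondegenerate Gram matrices. Closest to
our setting, \citet{ad} couple \muP{} training under entrywise optimizers to
independent neurons, for acyclic networks with Lipschitz activations. They also
bound the accumulated updates in Frobenius norm. These works give Wasserstein rates
or uniformity over inputs, which we do not attempt.

\paragraph{Spectral scaling.}
Recent papers carry Condition~\ref{cond} to further optimizers \citep{gupta,zhao}
and to joint scaling of width and depth \citep{zheng}. Optimizers that are not
entrywise, and networks of growing depth, lie outside Theorem~\ref{thm}.

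\paragraph{Other tools.}
Testing a matrix on two indicator vectors is the idea behind the cut norm of
\citet{fk}. The relation $\prec$ is the stochastic domination of \citet{eky}.

\section{Conclusion}

The spectral characterization of \muP{} follows from two facts about finite
networks. Training keeps every vector close to one with iid entries, so empirical
averages converge. And each entry of a hidden update is a continuous function of a
fixed number of values attached to its row and its column, so an update that is not
null contains a large block of one sign. The bounds on the weights and the
uniqueness of \muP{} then require only the triangle inequality, a quadratic
equation and a comparison of exponents.

\end{document}
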